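# A Determinant Barrier for Single-Output KKL Observers of Maps with a Horseshoe

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kazantzis–Kravaris/Luenberger (KKL) observer passes the measured output through a stable linear filter $(A,b)$ and then inverts the map from system states to filter states. Existence theory requires a fast filter, and it was recently proposed that this requirement can be dropped for measure-preserving systems. We prove an obstruction that does not depend on the observer dimension. For every invertible map with a mixing horseshoe and every Hölder scalar output, there is $c>0$ such that *no filter with $|\det A|>1-c$ has an injective KKL map*. For a horseshoe of period $q$, the same holds provided that distinct eigenvalues of $A$ have distinct $q$-th powers. For mixing Anosov maps whose output has a spectral density bounded away from zero, the worst-case error of every decoder is asymptotically at least half the diameter of the state space as $|\det A|\to1$. On hyperbolic sets containing a horseshoe, with a Lipschitz output and a bi-Lipschitz delay map, the least order of an injective deep KKL observer with pole $\beta$ is $\Theta(1/(1-\beta))$ as $\beta\to1$. An analytic area-preserving example satisfies all of these hypotheses.

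## 1 Introduction

Learning a state observer from data presupposes that the observer's internal state determines the state of the system. For a KKL observer [1], this means that a certain map $\zeta$ is injective. If it is not, no amount of data can produce a uniformly accurate estimate. Slow filters are attractive because they average measurement noise, so it is important to know how slow the filter can be.

**KKL observers and the choice of eigenvalues.** Under backward distinguishability and regularity conditions, almost any sufficiently fast eigenvalues, in sufficient number, make $\zeta$ injective [2, 3]. Embedding theorems for linear reservoirs [4] similarly require enough contraction to make $\zeta$ smooth; see [5] for the relation between the two subjects.

Tang [6] adapted the cascade of identical filters in [7], called the *deep KKL observer*, to discrete-time measure-preserving systems. Theorem 1 of [6] asserts injectivity for every pole $\beta\in(0,1)$, at an order fixed by the distinguishability time, and the learning guarantees there rest on it. We ask how much of this freedom can be recovered by raising the order or by choosing other eigenvalues.

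**Filtered chaotic signals.** A slow recursive filter can increase the dimension of a chaotic attractor and destroy the smoothness of $\zeta$ [8, 9]. Neither effect rules out injectivity, particularly in a high-dimensional observer.

The closest results on exact collisions that we know concern the full two-symbol shift with the current symbol as output. There $\zeta$ parametrizes a self-affine set. Shmerkin and Solomyak [10] showed that this set is connected if $|\det A|\ge1/2$, so two distinct pasts collide. Hare and Sidorov [11] showed that it has interior if $b$ is cyclic and $|\det A|\ge2^{-1/m}$, where $m$ is the dimension. A general output depends nonlinearly on both past and future symbols, and then no threshold independent of the output exists (Remark 1).

**Contributions and organization of this work.**

1. For maps with a horseshoe and a Hölder scalar output, injectivity forces $|\det A|\le1-c$, with $c>0$ independent of the filter and its dimension (Theorem 1). A horseshoe of period $q>1$ requires a condition on the eigenvalues, which deep KKL observers always satisfy.
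2. If a mixing subshift of finite type codes the whole state space and the output is Hölder and broadband, then colliding pairs become dense among all pairs of states as $|\det A|\to1$ (Theorem 2).
3. On hyperbolic sets with a Lipschitz output and a bi-Lipschitz delay map, the resulting bound on the order of the deep KKL observer is sharp up to a constant factor as $\beta\to1$ (Theorem 3).

The proof edits two symbolic pasts until their filter states agree. To make this independent of the dimension, we build on the proof of the Komlós conjecture by Guo, Fang and Lu [12], which develops Banaszczyk's transform of convex bodies [13] and a Fisher-information idea that they attribute to Smirnov and Vershynin. Their scheme of rearrangement, eigenvalue convexity and convex separation is used in Lemmas 1 and 2. We extend it from segments to ellipsoids, which allows steering with widely spaced and inexact inputs.

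Preliminaries are in §2, and the steering result is in §3. The lower bounds are proved in §4. The upper bound and an example are in §5, and §6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\partial\mathbb D$ for the unit circle. Sums of sets are Minkowski sums. A matrix is *stable* if all its eigenvalues have modulus below one. The standard Gaussian measure is $\gamma$, and its one-dimensional distribution function is $\Phi$.

## 2 Preliminaries

Let $f$ be a homeomorphism of a compact metric space $\mathbb X$, let $h:\mathbb X\to\mathbb R$ be continuous, and consider
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t).$$

### 2.1 KKL observer

For a stable $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, every solution of $z_{t+1}=Az_t+by_t$ satisfies $z_t-\zeta(x_t)\to0$, where
$$\zeta(x)=\sum_{j\ge0}A^jb\,h(f^{-j-1}x).\tag{1}$$
This continuous *KKL map* is the unique bounded solution of $\zeta\circ f=A\zeta+bh$.

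The *deep KKL observer* of order $m$ and pole $\beta\in(0,1)$ has $\beta$ on the diagonal of $A$, $1-\beta$ on the subdiagonal, zeros elsewhere, and $b=(1-\beta,0,\dots,0)^\top$. This pair is controllable, and $\det A=\beta^m$.

### 2.2 Horseshoes and Koopman spectrum

**Assumption 1** (horseshoe of period $q$). There are an integer $q\ge1$, a topologically mixing two-sided subshift of finite type $(\Sigma,\sigma)$, and a non-constant continuous map $\chi:\Sigma\to\mathbb X$ with $\chi\circ\sigma=f^{-q}\circ\chi$. Moreover,
$$\varphi=(h\circ f^{-1},\dots,h\circ f^{-q})\circ\chi$$
is Hölder: for some $C_\varphi>0$ and $\theta\in(0,1)$, and all $n\ge0$,
$$|\varphi(a)-\varphi(a')|\le C_\varphi\theta^n\quad\text{if }a_i=a'_i\text{ for }|i|<n.\tag{2}$$

We call the horseshoe *mixing* when $q=1$. The assumption holds for every Hölder $h$ if $f$ is a diffeomorphism of a closed manifold with a transverse homoclinic point [14]. By Katok's theorem [15], this includes every $C^{1+\alpha}$ diffeomorphism of a closed surface with positive topological entropy. For a mixing Anosov diffeomorphism, Markov partitions give $q=1$ and a surjective $\chi$ [16].

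The next assumption is needed only for Theorem 2 and Corollary 1. It involves the Koopman operator $Kg=g\circ f$.

**Assumption 2** (broadband output). Assumption 1 holds with $q=1$ and $\chi$ surjective. For some invariant probability measure $\mu$, the spectral measure of $h-\int h\,d\mu$ for $K$ on $\mathcal L^2_\mu$ dominates a positive multiple of arc length on $\partial\mathbb D$.

### 2.3 Convex sets and Dirichlet eigenvalues

Write $J(u)=\int\nabla u\,\nabla u^\top$. For a nonempty bounded open convex set $\mathbb K$ and a matrix $H\succ0$, put
$$\Lambda_H(\mathbb K)=\inf\{\operatorname{tr}(HJ(u)):u\in\mathcal H_0^1(\mathbb K),\ \|u\|_{\mathcal L^2}=1\}.$$
We use three classical results.

- **Brascamp–Lieb [17].** For such sets, $\Lambda_H((1-t)\mathbb K_0+t\mathbb K_1)\le(1-t)\Lambda_H(\mathbb K_0)+t\Lambda_H(\mathbb K_1)$ for $t\in[0,1]$. A linear change of variables reduces this to the case $H=I$.
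- **Ehrhard [18].** For such sets, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations.
- **Gross [19].** For Lipschitz $g$, one has $\operatorname{Ent}_\gamma(g^2)\le2\int|\nabla g|^2d\gamma$, where $\operatorname{Ent}(Y)=\mathrm E[Y\log Y]-\mathrm EY\log\mathrm EY$.

**Definition 1.** For $\kappa>0$, the class $\mathcal K_\kappa$ consists of the nonempty bounded open convex sets $\mathbb K=-\mathbb K$, in any dimension, with $\Lambda_H(\mathbb K)\le\kappa\operatorname{tr}H$ for all $H\succ0$.

Testing with a product of cosines shows that the cube of half-side $\pi/(2\sqrt\kappa)$ belongs to $\mathcal K_\kappa$ in every dimension.

**Lemma 1.** *Let $\mathbb K\in\mathcal K_\kappa$.*

*(i) For every $\kappa'>\kappa$, there is a Lipschitz $u\ge0$, compactly supported in $\mathbb K$, with $\|u\|_{\mathcal L^2}=1$ and $J(u)\preceq\kappa'I$.*

*(ii) If $\mathbb Q\in\mathcal K_\kappa$ and $MM^\top+BB^\top=I$, then $M\mathbb K+B\mathbb Q\in\mathcal K_\kappa$.*

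*Proof.* (i) Consider the set of symmetric matrices that dominate $J(u)$ for some normalized $u\in\mathcal H^1_0(\mathbb K)$. It is upward closed. It is also convex, since $u=((1-t)u_0^2+tu_1^2)^{1/2}$ satisfies $J(u)\preceq(1-t)J(u_0)+tJ(u_1)$.

Suppose that it omits $\kappa''I$ for some $\kappa''\in(\kappa,\kappa')$. Separation gives a nonzero $H\succeq0$ with $\operatorname{tr}(HJ(u))\ge\kappa''\operatorname{tr}H$ for all normalized $u$. This contradicts Definition 1 for $H+\epsilon I$ with $\epsilon$ small. Hence some $u$ has $J(u)\preceq\kappa''I$. Approximate it by a smooth compactly supported function, normalize, and take the absolute value.

(ii) Let $u$ be the product of the functions given by (i) on $\mathbb K$ and $\mathbb Q$. The off-diagonal blocks of $J(u)$ vanish, so $J(u)\preceq\kappa'I$. With $W=[M\ B]$, define
$$\tilde u(y)=\Big(\int_{\ker W}u(W^\top y+w)^2\,dw\Big)^{1/2}.$$
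Since $W^\top$ is an isometry, $\tilde u$ is normalized, Lipschitz and compactly supported in $M\mathbb K+B\mathbb Q$. The triangle inequality gives
$$\|\tilde u(\cdot+v)-\tilde u\|_{\mathcal L^2}\le\|u(\cdot+W^\top v)-u\|_{\mathcal L^2}\le\sqrt{\kappa'}\,|v|.$$
Thus $J(\tilde u)\preceq\kappa'I$. Let $\kappa'\downarrow\kappa$. ∎

## 3 Steering of a Slow Filter by Sparse Inputs

### 3.1 Rounding of convex sets

The next lemma rounds a set by a small ellipsoid and then enlarges it by a small fraction of that ellipsoid, while remaining in $\mathcal K_\kappa$.

**Lemma 2.** *Let $\mathbb K\in\mathcal K_\kappa$ and $0<\rho\le1/13$. Let $\mathbb F=S^{1/2}\mathbb B$, where $S\succ0$ and $8\kappa\operatorname{tr}S\le\rho^8$. Then there are $\mathbb K'\in\mathcal K_\kappa$ and a nonempty compact convex set $\mathbb G=-\mathbb G$ such that*
$$\mathbb G+\mathbb F\subset\overline{\mathbb K},\qquad\mathbb K'\subset\mathbb G+(1+161\rho^2)\mathbb F.$$

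*Proof.* Put $T=S^{1/2}/\rho$, let $\xi$ be a standard Gaussian vector, and define
$$\mathbb K_s=\{y:\Pr(y+T\xi\in\mathbb K)>\Phi(s)\},\qquad s\in\mathbb R.$$
These sets are bounded, open and symmetric, and they decrease with $s$. Ehrhard's inequality gives $(1-t)\mathbb K_s+t\mathbb K_{s'}\subset\mathbb K_{(1-t)s+ts'}$. In particular they are convex. By the Brascamp–Lieb inequality, $s\mapsto\Lambda_H(\mathbb K_s)$ is convex and nondecreasing on the open interval where $\mathbb K_s\ne\emptyset$. We take
$$\mathbb K'=\mathbb K_{-\rho^3},\qquad\mathbb G=\{y:y+\mathbb F\subset\overline{\mathbb K}\}.$$

*Step 1: $\mathbb K'\in\mathcal K_\kappa$.* Take $u$ from Lemma 1(i) with $\kappa'\le2\kappa$, and let
$$U(y,s)=\inf\{\tau\ge0:\Pr(u(y+T\xi)>\tau)\le\Phi(s)\}.$$
Under $\gamma(ds)$, the function $U(y,\cdot)$ has the law of $u(y+T\xi)$. Hence $w(s)=\int U(y,s)^2dy$ is a probability density with respect to $\gamma$. Each $U(\cdot,s)$ is Lipschitz and vanishes outside $\mathbb K_s$, so it lies in $\mathcal H^1_0(\mathbb K_s)$.

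Monotone rearrangement contracts $\mathcal L^2$ distances. Therefore
$$\iint|U(y+v,s)-U(y,s)|^2\,dy\,d\gamma(s)\le\|u(\cdot+v)-u\|_{\mathcal L^2}^2\le\kappa'|v|^2.$$
Fatou's lemma gives $\int J(U(\cdot,s))\,d\gamma(s)\preceq\kappa'I$, and so
$$\int\Lambda_H(\mathbb K_s)\,w(s)\,d\gamma(s)\le\kappa'\operatorname{tr}H.\tag{3}$$

By Gross's inequality,
$$\int\operatorname{Ent}_\gamma(U(y,\cdot)^2)\,dy\le2\operatorname{tr}(TJ(u)T)\le\rho^6/2.$$
Apply the entropy inequality $\mathrm E[\psi Y]\le\operatorname{Ent}(Y)+\mathrm EY\log\mathrm Ee^\psi$ to $Y=U(y,\cdot)^2$ and integrate in $y$. This gives
$$\int\psi w\,d\gamma\le\rho^6/2+\log\int e^\psi d\gamma.$$
The choice $\psi=|s|$ shows that $\bar s=\int sw\,d\gamma$ exists, and the choice $\psi=-\rho^3s$ gives $\bar s\ge-\rho^3$.

The measure $w\,d\gamma$ is carried by the interval where $\mathbb K_s\ne\emptyset$, so $\bar s$ lies in that interval. By Jensen's inequality and (3),
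$$\Lambda_H(\mathbb K')\le\Lambda_H(\mathbb K_{\bar s})\le\kappa'\operatorname{tr}H.$$
Let $\kappa'\downarrow\kappa$.

*Step 2: the inclusion.* Fix $y\in\mathbb K'$, and let $k(\cdot)$ be the support function of $T^{-1}(\mathbb K-y)$. This set has Gaussian measure above $\Phi(-\rho^3)$, so $k(n)>-\rho^3$ for every unit vector $n$. Put $\rho'=\rho+161\rho^3\le2\rho$. It suffices to find $p$ with $|p|\le\rho'$ and
$$\langle n,p\rangle+\rho\le k(n)\quad\text{for all unit }n,\tag{4}$$
because then $y+Tp\in\mathbb G$.

If $k(n)\ge\rho$ for all unit $n$, take $p=0$. Otherwise choose a unit $n_0$ with $k(n_0)<\rho$, and take $p=-\rho'n_0$. Then (4) is immediate when $k(n)\ge3\rho$.

If $k(n)<3\rho$, let $\alpha$ be the angle between $n$ and $n_0$. Bounding the measure of the intersection of the two supporting half-spaces gives
$$\frac12-\frac{\rho^3}{\sqrt{2\pi}}\le\frac12-\frac\alpha{2\pi}+\frac{4\rho}{\sqrt{2\pi}}.$$
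Thus $\alpha\le5\sqrt{2\pi}\rho$ and $\cos\alpha\ge1-80\rho^2$. It follows that
$$\langle n,p\rangle+\rho\le-\rho'+160\rho^3+\rho=-\rho^3<k(n).\qquad∎$$

### 3.2 A steering game

Fix $\omega\in[1/2,1)$ and an integer $r\ge1$, and put
$$\varepsilon_0=\frac{1-\omega}{12\sqrt r}.$$
For a two-sided sequence of vectors $U=(U_j)$, define $\|U\|_t^2=\sum_j\omega^{-2|j-t|}|U_j|^2$.

Let $(M,B)$ be a controllable pair, with $B=[b_1\ \cdots\ b_r]$ and $M$ stable with $|\det M|>\omega$. All eigenvalues of $M$ then have modulus in $(\omega,1)$, so
$$\mathbb E_t=\Big\{\sum_{j\in\mathbb Z}M^jBU_j:\|U\|_t\le1\Big\}=M^t\mathbb E_0$$
is a bounded nondegenerate ellipsoid.

The game starts at a time $t_0$ from a vector $z$. At each integer time $t>t_0$, the player either waits or *moves*. To move, the player names an index $i$ and a sign. An opponent then replaces $z$ by any point of
$$z\pm M^tb_i+\varepsilon_0\mathbb E_t.$$

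**Proposition 1.** *For every integer $L\ge1$ and every $R_0>0$, there is $d_*=d_*(\omega,r,L,R_0)\in(\omega,1)$ with the following property in every dimension. If $|\det M|>d_*$ and $z\in R_0\mathbb E_{t_0}$, then for each $\epsilon>0$ the player can reach $|z|<\epsilon$ by finitely many moves, spaced at least $L$ apart.*

*Proof.* Multiplying by $M^{-t_0}$, we may assume $t_0=0$. Set
$$R=\max\{16/\varepsilon_0,\ R_0+1\},\qquad\delta=\frac{\varepsilon_0\omega^L}{24L},\qquad\eta=\frac{\delta(1-\omega)}2,\qquad\kappa=\frac{\pi^2r}{\eta^2}.$$
Choose $\rho\in(0,1/13]$ with $161\rho^2(R+\eta/2)\le\eta/2$.

*Step 1: target sets.* Choose coordinates in which the controllability Gramian is $I$, so that $MM^\top+BB^\top=I$. The singular values of $M$ are at most one and have product $d=|\det M|$. Hence $\|M^{-1}\|\le1/d$ and $\operatorname{tr}BB^\top\le2\log(1/d)$. Writing $\mathbb E_0=S_0^{1/2}\mathbb B$, we obtain
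$$\operatorname{tr}S_0=\sum_j\omega^{2|j|}\|M^jB\|_{\mathrm F}^2\le2\log(1/d)\sum_j(\omega/d)^{2|j|}.$$
The right side tends to zero as $d\to1$ and does not involve the dimension. Choose $d_*$ so that Lemma 2 applies to $\mathbb F=(R+\eta/2)\mathbb E_0$ whenever $d>d_*$.

Let $\mathbb L_0\subset\mathbb R^m$ and $\mathbb Q\subset\mathbb R^r$ be the open cubes of half-side $\eta/(2\sqrt r)$. Both belong to $\mathcal K_\kappa$, and $B\mathbb Q\subset(\eta/2)\mathbb E_0$. Using Lemma 1(ii), define $\mathbb L_{k+1}\in\mathcal K_\kappa$ by applying Lemma 2 to $M\mathbb L_k+B\mathbb Q$.

Fix a horizon $n\ge1$. Let $s_t$ be the support function of $M^t\mathbb L_{n-t}$. The support function of $\mathbb E_t$ is the Hilbert norm
$$e_t(v)=\Big(\sum_j\omega^{2|j-t|}|v_j|^2\Big)^{1/2},\qquad v_j=(M^jB)^\top v,$$
and $e_{t+1}\le e_t/\omega$. By Lemma 2, there are nonnegative sublinear functions $g_t$ such that
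$$s_t\le g_t+(R+\eta)e_t,\qquad g_t+Re_t\le s_{t+1}\qquad(0\le t<n).\tag{5}$$

*Step 2: the invariant.* Write $e_t^2=(e_t^+)^2+(e_t^-)^2$ by splitting the sum into $j\ge t$ and $j<t$. Put $Q_t=e_t^+-e_t^-$, so that $|Q_t|\le e_t$. We have
$$e_{t+1}^+(v)\ge\omega^{-1}(e_t^+(v)-|v_t|),\qquad e_{t+1}^-(v)\le\omega(e_t^-(v)+|v_t|).$$
Consequently,
$$Q_{t+1}(v)-Q_t(v)\ge(1-\omega)e_t(v)-3|v_t|.\tag{6}$$

The player will maintain the condition
$$\langle v,z\rangle\le s_t(v)+\delta Q_t(v)\quad\text{for all }v.\tag{$I_t$}$$
The initial vector satisfies $(I_1)$, because $s_1\ge Re_0$ and $\delta|Q_1|\le e_0$. At time $t<n$, assuming $(I_t)$, the player waits if $(I_{t+1})$ already holds.

*Step 3: choice of a move.* Otherwise, take $v^*$ violating $(I_{t+1})$ with $e_t(v^*)=1$, and put
$$\psi(v)=g_t(v)+Re_t(v)-\langle v,z\rangle.$$
From (5), $(I_t)$ and the choice of $v^*$,
$$\psi\ge-\eta e_t-\delta Q_t\ge-2\delta e_t,\qquad\psi(v^*)<-\delta Q_{t+1}(v^*)\le2\delta.\tag{7}$$
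In particular $\delta(Q_{t+1}-Q_t)(v^*)<\eta$, so (6) gives $|v_t^*|>(1-\omega)/6$. The player can therefore name an index and a sign with $\langle v^*,\pm M^tb_i\rangle\le-2\varepsilon_0$. Whatever the opponent does, the increment $p$ of $z$ satisfies
$$\langle v^*,p\rangle\le-\varepsilon_0,\qquad|\langle v,p\rangle|\le2e_t(v)\quad\text{for all }v.\tag{8}$$

*Step 4: the move gains in every direction.* Let $e_t(v)=1$ and $\tau=e_t(v-v^*)$. Sublinearity of $g_t$ and the parallelogram law give
$$\psi(v)+\psi(v^*)-\psi(v+v^*)\ge R\,(2-e_t(v+v^*))\ge R\tau^2/4.$$
By (7), $\psi(v)\ge R\tau^2/4-6\delta$. With (8), this yields
$$\psi(v)-\langle v,p\rangle\ge R\tau^2/4-6\delta+\varepsilon_0-2\tau\ge\varepsilon_0-4/R-6\delta\ge\varepsilon_0/2.$$
Hence $\langle v,z+p\rangle\le s_{t+1}(v)-(\varepsilon_0/2)e_t(v)$ for all $v$.

By (5), $s_j\le s_{j+1}+\eta e_j$. For $1\le k\le L$ with $t+k\le n$, it follows that
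$$s_{t+1}\le s_{t+k}+\delta Q_{t+k}+\delta L\omega^{-L}e_t.$$
Since $\delta L\omega^{-L}<\varepsilon_0/2$, the new vector satisfies all these conditions $(I_{t+k})$. No further move occurs before time $t+L$.

Finally, $(I_n)$ gives $z\in M^n(\overline{\mathbb L_0}+\delta\mathbb E_0)$. This set shrinks to the origin as $n\to\infty$. ∎

## 4 Non-Existence of Slow KKL Observers

We now realize the moves of the game by editing a pair of symbolic sequences. Assumption 1 holds throughout this section.

### 4.1 Homoclinic differences

Suppose in this subsection that $\varphi$ is non-constant. A pair $a,a'\in\Sigma$ is *homoclinic* if the two sequences differ in finitely many coordinates. Its *difference* is the sequence
$$\Delta[a,a']_j=\varphi(\sigma^ja)-\varphi(\sigma^ja')=O(\theta^{|j|}).$$
We identify a sequence $u$ with the Laurent series $u(\lambda)=\sum_ju_j\lambda^j$. Let $\mathcal V$ be the real span of the homoclinic differences. Homoclinic pairs are dense in $\Sigma\times\Sigma$ by mixing, so some difference has a nonzero zeroth term.

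**Lemma 3.** *There are homoclinic differences $\Delta^1,\dots,\Delta^r$ with $\Delta^1_0\ne0$, a number $\omega\in(\max\{1/2,\theta^{1/6}\},1)$, and $C_1>0$ such that every $u\in\mathcal V$ can be written as*
$$u(\lambda)=\sum_{i=1}^rU^i(\lambda)\Delta^i(\lambda),\qquad\|U\|_t\le C_1\|u\|_t\ \text{ for all }t,\tag{9}$$
*with real scalar sequences $U^i$. Under Assumption 2, this holds for every real sequence with $u_j=O(\theta^{|j|})$.*

*Proof.* Let $\mathcal R$ be the ring of germs of holomorphic functions along $\partial\mathbb D$. Each nonzero element is a polynomial times a unit, so $\mathcal R$ is a principal ideal domain. The submodule of $\mathcal R^q$ generated by $\mathcal V$ therefore has a finite basis, which we arrange as the columns of a matrix $E$. Write
$$E=[\Delta^1\ \cdots\ \Delta^r]\,V,$$
with $V$ a matrix over $\mathcal R$. By enlarging the list, we may assume $\Delta_0^1\ne0$.

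Choose a set $\mathcal I$ of rows for which the square matrix $E_{\mathcal I}$ has nonzero determinant in $\mathcal R$. Take $\omega$ so close to one that $E$ and $V$ are holomorphic near the annulus $\omega\le|\lambda|\le1/\omega$, and all zeros of $\det E_{\mathcal I}$ in this annulus lie on $\partial\mathbb D$.

For $u\in\mathcal V$, put $U=VE_{\mathcal I}^{-1}u_{\mathcal I}$. The vector $E_{\mathcal I}^{-1}u_{\mathcal I}$ lists the coordinates of $u$ in the basis, so it has no pole on $\partial\mathbb D$. Thus $U$ is holomorphic on the annulus and satisfies the identity in (9). On the two boundary circles, $|U|\le C|u|$ with $C$ independent of $u$.

By Parseval's identity, the sum of the mean squares of $\lambda^{-t}u(\lambda)$ on these circles lies between $\|u\|_t^2$ and $2\|u\|_t^2$, and likewise for $U$. This proves the bound. Taking real parts of the coefficients makes $U$ real.

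Under Assumption 2, we claim that the differences have no common zero on $\partial\mathbb D$. Suppose that $\lambda$ is one, and let $S_n=\sum_{j=0}^{n-1}\lambda^j\varphi\circ\sigma^j$. Given any $a,a'\in\Sigma$, mixing provides $a''$ that equals $a'$ on $[0,n-1]$ and equals $a$ outside a fixed-width neighborhood of that interval. By (2),
$$0=\Delta[a,a''](\lambda)=S_n(a)-S_n(a')+O(1),$$
uniformly in $a,a',n$. Since $\chi$ is onto, $\sum_{j<n}\lambda^jK^{-j-1}h$ has bounded variance. By the spectral theorem and Assumption 2, this variance is at least a positive multiple of $n$, a contradiction.

The module is therefore all of $\mathcal R$. We may take $E=1$, and then $U=Vu$ works for every sequence with the stated decay. ∎

Fix pairs $(\alpha^i,\alpha'^i)$ realizing the $\Delta^i$. Let $N$ be so large that each pair differs only within $(-N/4,N/4)$, and that any two symbols can be joined by an admissible path of $N$ steps.

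**Lemma 4.** *Let $(a,a')$ be a homoclinic pair that agrees on $[t-6N,\infty)$. For each $i$ and each sign, there is a homoclinic pair $(\tilde a,\tilde a')$ that coincides with $(a,a')$ on $(-\infty,t-2N]$, agrees on $[t+N,\infty)$, and satisfies*
$$\Delta[\tilde a,\tilde a']-\Delta[a,a']=\pm\lambda^t\Delta^i+u,\qquad u\in\mathcal V,\quad\|u\|_t\le C_2\theta^{N/6}.$$
*Here $C_2$ depends only on $C_\varphi,\theta,\omega$.*

*Proof.* By shifting, assume $t=0$. Let $(\alpha,\alpha')$ be the $i$-th pair, reversed if the sign is negative. Define $\tilde a$ to be $a$ on $(-\infty,-2N]$ and $\alpha$ on $[-N,\infty)$, with an admissible word in between. Define $\tilde a'$ from $a'$ and $\alpha'$ using the same connecting word.

The term $u_j$ is a signed sum of six values of $\varphi\circ\sigma^j$. We group them into three differences according to the position of $j$.

| Range of $j$ | Pairs compared | Each pair agrees on |
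|---|---|---|
| $j\ge-N/2$ | $(\tilde a,\alpha),\ (\tilde a',\alpha'),\ (a,a')$ | $[-N,\infty)$ |
| $-4N\le j<-N/2$ | $(\tilde a,\tilde a'),\ (a,a'),\ (\alpha,\alpha')$ | $[-6N,-N/4]$ |
| $j<-4N$ | $(\tilde a,a),\ (\tilde a',a'),\ (\alpha,\alpha')$ | $(-\infty,-2N]$ |

In each row, the distance from $j$ to the complement of the last interval is at least $(N+|j|)/6$. By (2), $|u_j|\le3C_\varphi\theta^{(N+|j|)/6}$. The norm bound follows from $\omega>\theta^{1/6}$. ∎

### 4.2 The determinant barrier

**Theorem 1.** *Under Assumption 1, there is $c=c(f,h)\in(0,1)$ with the following property. Let $m\ge1$ and $b\in\mathbb R^m$, and let $A\in\mathbb R^{m\times m}$ be stable. Suppose that distinct eigenvalues of $A$ have distinct $q$-th powers, which is automatic for $q=1$. If $|\det A|>1-c$, then the KKL map (1) is not injective.*

*Proof.* If $\varphi$ is constant or $b=0$, then $\zeta\circ\chi$ is constant and we are done. Otherwise, restrict $A$ to the controllable subspace. This preserves the eigenvalue condition and does not decrease $|\det A|$. So assume that $(A,b)$ is controllable.

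*Step 1: constants.* Take $r,\omega,C_1$ from Lemma 3 and $\varepsilon_0$ from §3.2. Increase $N$ until
$$C_1C_2\theta^{N/6}\le\varepsilon_0/2,\qquad2C_\varphi\theta^{5N}<|\Delta_0^1|.\tag{10}$$
Set $L=7N$ and $R_0=\omega^{-7N}+1$, and take $d_*$ from Proposition 1. The function
$$D(\lambda)=(1,\lambda,\dots,\lambda^{q-1})\,\Delta^1(\lambda^q)$$
is holomorphic near $\partial\mathbb D$ and not identically zero. Choose $c$ so that $(1-c)^q>d_*$ and $D$ has no zero in $1-c<|\lambda|<1$. None of these choices involves $m$, $A$ or $b$.

*Step 2: the linear system.* Put $M=A^q$ and $B_0=[b\ Ab\ \cdots\ A^{q-1}b]$. Define
$$\Psi(u)=\sum_{j\in\mathbb Z}M^jB_0u_j,\qquad b_i=\Psi(\Delta^i),\qquad B=[b_1\ \cdots\ b_r].$$
The series converges absolutely when $\|u\|_0<\infty$.

All eigenvalues of $A$ have modulus above $1-c$, so $D(A)$ is invertible and $b_1=D(A)b$ is cyclic for $A$. The map $\lambda\mapsto\lambda^q$ is injective on the spectrum of $A$ and has nonzero derivative there. Hence $A$ is a polynomial in $M$, and $(M,B)$ is controllable.

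For $u$ as in (9), we have $\Psi(u)=\sum_jM^jBU_j$, so
$$\Psi(u)\in C_1\|u\|_t\,\mathbb E_t.\tag{11}$$
Write $u^-$ for the restriction of $u$ to $j<0$. By (1), a homoclinic pair with difference $\Delta$ has
$$z:=\zeta(\chi a)-\zeta(\chi a')=\Psi(\Delta)-\Psi(\Delta^-).\tag{12}$$

To control the last term, note that there are numbers $o_t\to0$ such that
$$|u_j|\le\theta^{t+|j|}\text{ for all }j<0\quad\Longrightarrow\quad\Psi(u^-)\in o_t\mathbb E_t.\tag{13}$$
Indeed, $|M^{-t}\Psi(u^-)|\le\|B_0\|\sum_{k>t}\theta^k\|M^{-k}\|\to0$, and $\mathbb E_0$ contains a ball. The numbers $o_t$ may depend on $(A,b)$.

*Step 3: edits are moves.* Apply Lemma 4 at a time $t\ge2N$. For $j<0$, it changes $\Delta_j$ by at most $2C_\varphi\theta^{t-2N+|j|}$. By (10)–(13), it changes $z$ by an element of
$$\pm M^tb_i+\big(\varepsilon_0/2+2C_\varphi\theta^{-2N}o_t\big)\mathbb E_t.$$
This is a legal response in the game for every $t>t_0$, provided that $t_0\ge2N$ and
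$$2C_\varphi\theta^{-2N}\sup_{t\ge t_0}o_t\le\varepsilon_0/2.\tag{14}$$
After an edit at time $t$, Lemma 4 applies again at any time from $t+7N$ onward.

*Step 4: an exact collision.* Start with the pair $(\sigma^{-n}\alpha^1,\sigma^{-n}\alpha'^1)$ and put $t_0=n+7N$. Its difference is $\Delta=\lambda^n\Delta^1$. Thus $\Psi(\Delta)=M^nb_1\in\omega^{-7N}\mathbb E_{t_0}$, while (13) gives $\Psi(\Delta^-)\in C_\varphi\theta^{-8N}o_{t_0}\mathbb E_{t_0}$. Fix $n$, depending on $(A,b)$, so large that $z\in R_0\mathbb E_{t_0}$ and (14) holds.

By Proposition 1, finitely many edits make $|z|$ arbitrarily small. They leave all coordinates up to $n+5N$ unchanged. Compactness of $\Sigma\times\Sigma$ gives a pair $(a,a')$ with those same coordinates and with $\zeta(\chi a)=\zeta(\chi a')$.

By (2) and (10),
$$|\varphi(\sigma^na)-\varphi(\sigma^na')|\ge|\Delta^1_0|-2C_\varphi\theta^{5N}>0.$$
Since $\varphi(\sigma^na)$ is determined by $\chi a$, we conclude that $\chi a\ne\chi a'$. ∎

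**Remark 1.** The constant must depend on $h$. Given a stable controllable pair $(A,b)$, let $p_A$ be the characteristic polynomial of $A$ and take $h=p_A(K)g$. Then $\zeta=\operatorname{adj}(KI-A)b\,g$, which is an invertible linear image of $(g,g\circ f,\dots,g\circ f^{m-1})$. Thus, if some $g$ has an injective delay map of length $m$, every such filter works for some output. Theorem 1 says that one fixed output cannot admit determinants arbitrarily close to one.

### 4.3 Observation error for broadband outputs

**Theorem 2.** *Under Assumption 2, for every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every stable $A$ with $|\det A|>1-c_\varepsilon$, in any dimension, every $b$, and all $p,p'\in\mathbb X$, there are $x,x'\in\mathbb X$ with*
$$\operatorname{dist}(x,p)\le\varepsilon,\qquad\operatorname{dist}(x',p')\le\varepsilon,\qquad\zeta(x)=\zeta(x').$$

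*Proof.* As before, we may assume that $(A,b)$ is controllable, and we use Steps 1–3 above. By the last assertion of Lemma 3, (11) now applies also to truncated sequences. Hence (13) holds with
$$o_t=C_1\Big(\sum_{k>t}(\theta/\omega)^{2k}\Big)^{1/2},$$
which is independent of $(A,b)$.

Choose $n_0$ so that sequences agreeing on $[-n_0,n_0]$ have $\chi$-images within $\varepsilon$. Fix $t_0\ge n_0+7N$ satisfying (14). By mixing, there is a homoclinic pair that matches codes of $p$ and $p'$ on $[-n_0,n_0]$ and differs only within $[-n_0-N,n_0+N]$.

By (2), its difference has $\|\Delta-\Delta^-\|_{t_0}$ bounded independently of $p,p'$. Thus (11) and (12) give $z\in R_0\mathbb E_{t_0}$, with a new $R_0$ depending only on $f,h,\varepsilon$. Define $c_\varepsilon$ as in Step 1 with this $R_0$. Proposition 1 and compactness produce an exact collision without changing any coordinate in $[-n_0,n_0]$. ∎

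**Corollary 1.** *Under the conditions of Theorem 2, every decoder $\hat x$, mapping $\mathbb R^m$ into a metric space containing $\mathbb X$, satisfies*
$$\sup_{x\in\mathbb X}\operatorname{dist}\big(\hat x(\zeta(x)),x\big)\ge\tfrac12\operatorname{diam}\mathbb X-\varepsilon.$$
*If $\hat x$ is continuous, the same bound holds for $\limsup_t\operatorname{dist}(\hat x(z_t),x_t)$, for every initialization $z_0$ and every trajectory that accumulates at all points of $\mathbb X$.*

*Proof.* Take $p,p'$ realizing the diameter. The decoder assigns the same estimate to $x$ and $x'$, so its error at one of them is at least the stated amount. For the second assertion, follow the trajectory along times at which it converges to that point, and use $z_t-\zeta(x_t)\to0$. ∎

## 5 Order of the Deep KKL Observer

The deep KKL observer has a single eigenvalue, so Theorem 1 applies for every $q$. Under Assumption 1, injectivity requires $\beta^m\le1-c$, and hence
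$$m\ge\frac c{2(1-\beta)}\qquad(1/2\le\beta<1).\tag{15}$$

### 5.1 A matching upper bound

**Assumption 3.** The set $\mathbb X$ is a compact hyperbolic set of a $C^1$ diffeomorphism, and $h$ is Lipschitz. For some $\ell$, the delay map $x\mapsto(h(f^{-1}x),\dots,h(f^{-\ell}x))$ is bi-Lipschitz on $\mathbb X$.

The following lemma is a variant of the bound of Borwein, Erdélyi and Kós [20] on real zeros of polynomials with bounded coefficients. We write $\operatorname{ord}_\beta F$ for the order of vanishing of $F$ at $\beta$.

**Lemma 5.** *Let $0<\vartheta<\beta_*<1$. Suppose that the functions $F_i$ are holomorphic on $\vartheta<|\lambda|<1$, satisfy $|F_i(\lambda)|\le C(1-|\lambda|)^{-2}$, and converge locally uniformly to $F\not\equiv0$. Then $\limsup_i(1-\beta_i)\operatorname{ord}_{\beta_i}F_i<\infty$ for any $\beta_i\in[\beta_*,1)$.*

*Proof.* On the disc with diameter $[\vartheta,1]$, we have $|1-\lambda|^2\le C'(1-|\lambda|)$. So the functions $(1-\lambda)^4F_i$ are uniformly bounded there. Choose $\lambda_0\in(\vartheta,\beta_*)$ with $F(\lambda_0)\ne0$. Map this disc onto the unit disc by the Möbius map sending $\lambda_0$ to $0$ and $1$ to $1$. The image of $\beta_i$ lies in $(0,1-c'(1-\beta_i)]$ for a fixed $c'>0$. The Schwarz lemma, with multiplicity, gives
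$$|F_i(\lambda_0)|\le C''\exp\big(-c'(1-\beta_i)\operatorname{ord}_{\beta_i}F_i\big).$$
The left side has a positive limit. ∎

**Theorem 3.** *Under Assumption 3, there are $\beta_*<1$ and $C>0$ such that the deep KKL map is injective whenever $\beta_*\le\beta<1$ and $m>C/(1-\beta)$. If Assumption 1 also holds, the least order giving an injective map is $\Theta(1/(1-\beta))$ as $\beta\to1$.*

*Proof.* For $x\ne x'$, put
$$d_j=\operatorname{dist}(f^{-j}x,f^{-j}x'),\qquad u_j=h(f^{-j-1}x)-h(f^{-j-1}x'),\qquad G(\lambda)=\sum_{j\ge0}u_j\lambda^j.$$
We have $\zeta(x)-\zeta(x')=G(A)b$, so a collision is equivalent to $\operatorname{ord}_\beta G\ge m$. Below, $C$ denotes constants independent of the pair. By Assumption 3,
$$|u_j|\le Cd_j,\qquad\max_{0\le i<\ell}|u_{j+i}|\ge d_j/C.\tag{16}$$

By hyperbolicity, there is an integer $p$ with $|\mathrm Df^pv|+|\mathrm Df^{-p}v|\ge4|v|$ for all tangent vectors over $\mathbb X$. Hence there is $\epsilon>0$ such that $3d_j\le d_{j-p}+d_{j+p}$ whenever $d_j<\epsilon$. Define $\nu\in(0,1)$ by $\nu^p+\nu^{-p}=3$, and let $n\in[0,\infty]$ be the first index with $d_n\ge\epsilon$. We claim that
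$$d_j\le C(d_0\nu^j+\nu^{n-j})\qquad(0\le j\le n),\tag{17}$$
where the second term is omitted if $n=\infty$.

For finite $n$, the bound holds for $j<p$ by Lipschitz continuity and for $j>n-p$ by compactness. At the remaining indices, the excess of the left side over the right side is at most one third of the sum of the excesses at $j\pm p$. So it has no positive maximum. For $n=\infty$, apply the same argument with a finite endpoint tending to infinity.

Fix $\nu<\vartheta<\beta_*<1$. Suppose that $(1-\beta)\operatorname{ord}_\beta G\to\infty$ along a sequence of pairs and poles $\beta\in[\beta_*,1)$. After passing to a subsequence, one of the following cases holds.

*Case 1: $n=\infty$.* Put $F=G/d_0$. Its coefficients are $O(\nu^j)$.

*Case 2: $n<\infty$ and $d_0\nu^{-n}$ is bounded.* Put $F=\lambda^{-n}G$. Its coefficients are bounded, and the coefficient of $\lambda^{-j}$ is $O(\nu^j)$ for $j\ge0$.

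In both cases, (16) bounds one of the coefficients of $\lambda^0,\dots,\lambda^{\ell-1}$ away from zero. Montel's theorem gives a nonzero subsequential limit on $\vartheta<|\lambda|<1$, which contradicts Lemma 5.

*Case 3: $n<\infty$ and $d_0\nu^{-n}\to\infty$.* Let $k$ be the least integer with $d_0\nu^k\le\nu^{n-k}$. Then $n,k\to\infty$ and $k\le n/2+O(1)$. Write
$$G=d_0F_1+\lambda^nF_2,\qquad F_1=d_0^{-1}\sum_{j<k}u_j\lambda^j,\qquad F_2=\sum_{j\ge k}u_j\lambda^{j-n}.$$
By (16) and (17), $F_1$ has the coefficient bounds of Case 1 and $F_2$ has those of Case 2. Both have nonzero limits along a subsequence. Put
$$F=\frac{\lambda^{1-n}}n(F_1G'-F_1'G)=F_1F_2+\frac\lambda n(F_1F_2'-F_1'F_2).$$
This function is $O((1-|\lambda|)^{-2})$ on the annulus and converges to the product of the two limits. Also $\operatorname{ord}_\beta F\ge\operatorname{ord}_\beta G-1$. This again contradicts Lemma 5.

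Thus $(1-\beta)\operatorname{ord}_\beta G$ is uniformly bounded, which proves the upper bound. The lower bound is (15). ∎

### 5.2 A chaotic example

On the torus $\mathbb R^2/\mathbb Z^2$, consider the analytic area-preserving system
$$f(x)=(2x_1+x_2,\ x_1+x_2),\qquad h(x)=\cos(2\pi x_1-1).$$

**Proposition 2.** *This system satisfies Assumptions 1–3, with $q=1$ and $\ell=6$.*

*Proof.* The map is a mixing Anosov diffeomorphism. The functions $K^jh$ have mean zero and are pairwise orthogonal, because their Fourier frequencies are distinct up to sign. So the spectral density of $h$ is a positive constant, and Assumptions 1 and 2 hold.

Let $w_j$ be the first coordinate of $f^jx$. Any two consecutive terms determine $x$, and $w_{j+1}=3w_j-w_{j-1}$ modulo one. Define $P_0=0$, $P_1=1$ and $P_{j+1}=3P_j-P_{j-1}$. Every solution $s$ of the recurrence satisfies
$$P_{k-j}s_i-P_{k-i}s_j+P_{j-i}s_k=0\pmod1\qquad(i<j<k).$$
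Since $P_{j+1}>2P_j$, the three coefficients have nonzero sum. Hence a solution takes the irrational value $1/\pi$ at most twice.

Equality of two outputs at time $j$ means that $w_j=w'_j$ or $w_j+w'_j=1/\pi$ modulo one. The second alternative occurs at most twice. Among six consecutive equal outputs, the first alternative therefore occurs at two consecutive times, so $x=x'$.

Similarly, the differential of $h\circ f^j$ vanishes only when $2w_j=1/\pi$ modulo one. Among six consecutive differentials, two consecutive ones are nonzero, and these are linearly independent. The delay map is thus a smooth embedding of a compact manifold, hence bi-Lipschitz. ∎

Six measurements determine the state of this system stably. Nevertheless, its deep KKL observer needs order $\Theta(1/(1-\beta))$. If $m(1-\beta)\to0$, every decoder has worst-case error at least $\frac12\operatorname{diam}\mathbb X-o(1)$.

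**Remark 2.** This example contradicts Theorem 1 of [6] when its Assumption 4 is read, as in the proof there, as distinguishability within $m$ steps. Read literally, that assumption makes $h$ injective. The assertion fails then too: apply (15) to the full shift on $\{0,1\}$ with the injective Hölder output
$$h(a)=\sum_{k\ge0}3^{-k}a_{n_k},\qquad(n_k)=(0,1,-1,2,-2,\dots).$$
The proof in [6] evaluates derivatives at $\beta=0$, whereas a collision makes them vanish at the chosen pole. Under Assumption 3, Theorem 3 restores injectivity for all poles near one, at the larger order.

## 6 Conclusions

For a map with a mixing horseshoe and a Hölder scalar output, the filter of an injective KKL observer must contract volume by a fixed factor at each step, whatever its dimension. For periodic horseshoes, the same holds under the stated eigenvalue condition. Under Assumptions 1 and 3, a deep KKL observer can be made arbitrarily slow, and the order that this requires is proportional to its time constant.

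The constants are not computed, and the lower bounds concern exact injectivity and worst-case error. We do not bound the mean-square error. Vector outputs are not covered, and neither are general sampled flows: we do not verify Assumption 1 for the Lorenz system studied in [6].
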